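# Conditional Separable Effects with Invalid Proxies of an Arbitrary Hidden Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional separable effect (CSE) compares treatments on an outcome that exists only for survivors. Park, Stensrud and Tchetgen Tchetgen (2024) identified it under unmeasured confounding from two proxies that obey exclusion restrictions. We identify it when neither proxy obeys them. Both proxies may affect treatment, survival and the outcome through unknown functions, provided the hidden confounder does not modify the formerly excluded effects. The confounder may be continuous and multivariate. Our key condition concerns only the observed law: viewed as a statistical model indexed by the confounder, a proxy must have no nonconstant uniformly minimum variance unbiased estimator among the permitted direct effects. For a scalar confounder measured twice with smooth errors, and direct effects that level off, the condition holds exactly when the errors fall outside the Gaussian and log-gamma families. If it fails, the information for the CSE can be zero even in a randomized trial. For trials, we also allow a time-varying hidden confounder, show that one proxy can suffice, and construct an estimator that is asymptotically normal under product-rate conditions.

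*Keywords:* confounding bridge function, exclusion restriction, invalid proxy, minimum variance unbiased estimation, truncation by death

## 1 Introduction

### 1.1 Review: Conditional Separable Effects and Invalid Proxies

Quality of life is defined only for living patients, so a comparison of survivors across treatment arms mixes a treatment effect with selection. Stensrud et al. (2023) proposed the CSE for such problems. Treatment is split into a component that affects survival and a component that does not. The CSE is the effect of the latter among those who would survive under a fixed level of the former.

Park, Stensrud and Tchetgen Tchetgen (2024), hereafter PST, allowed a hidden common cause $U$ of treatment, survival and outcome. Their Theorem 4.1 identifies the CSE through confounding bridge functions (CBFs), in the proximal framework of Miao et al. (2018) and Cui et al. (2024). It requires two baseline proxies. Given $U$, the proxy $W$ must be unrelated to treatment and survival. The proxy $Z$ must be unrelated to the outcome and, in observational studies, to survival. In their analysis of the Southwest Oncology Group trial, this means that baseline quality of life has no direct effect on mortality, and age has none on change in quality of life.

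Recent work relaxes such restrictions when many candidate proxies are available. Yu et al. (2025) require a valid $W$ and a known minimum number of valid components of $Z$. Rakshit et al. (2025) allow invalid proxies of both types in a linear model, provided enough proxies are valid. Piccininni and Stensrud (2026) identify the CSE without proxies when death arises from independent mechanisms, in which case the crude comparison of survivors is already causal. We study settings in which the crude comparison is biased and no proxy is valid.

We draw on three earlier ideas. First, a no-interaction assumption can replace an exclusion restriction. Wang et al. (2017) use this for survivor effects, Ben-Moshe et al. (2017) for mismeasured regressors, and Liu et al. (2026) for instruments. Second, proxies that are richer than the confounder restrict the observed law (Deaner, 2021). Third, bounded uniformly minimum variance unbiased estimators (UMVUEs) form an algebra (Bahadur, 1957; Kagan and Malinovsky, 2016). We show that this algebra determines which direct effects of a proxy can be separated from confounding.

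### 1.2 Contributions

1. We extend the three identification formulas of PST to proxies with unknown direct effects on treatment, survival and outcome (Theorem 4.2). The confounder takes values in an arbitrary space. Their formulas are the case of no direct effects.
2. In randomized trials, the hidden confounder may vary over time and the covariate history may replace $Z$ (Theorem 4.3).
3. We characterize our condition for repeated measurements of a continuous confounder (Theorem 4.4).
4. We show that regular estimation can be impossible without the condition, and that neither no-interaction assumption used for trials can be deleted (Theorem 4.5).
5. We give an orthogonal estimating function and Wald inference for trials (Theorem 5.1).

## 2 Setup

We observe $N$ independent copies of $O=(Y,\overline D_{T+1},A,\overline X_T,W,Z)$. Here $A$ is a binary treatment, $D_t$ indicates death by time $t$, and $X_0,\dots,X_T$ are covariates. Write $S=1-D_{T+1}$ and $V=(X_1,\dots,X_T)$. The variables $V$ and $Y$ matter only when $S=1$. With treatment components $(a_Y,a_D)$, the CSE is
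$$\tau=E\{Y^{(a_Y=1,a_D=0)}-Y^{(a_Y=0,a_D=0)}\mid D_{T+1}^{(a_D=0)}=0\}.$$

All laws and functions below depend on $X_0$, which we suppress. Unconditional expectations average over it. Variables take values in standard Borel spaces and have joint densities with respect to a product of $\sigma$-finite measures. Identities hold almost everywhere.

A *stratum* $c$ is either a baseline stratum $\{A=a\}$, written $c=a$, or a survivor stratum $\{A=a,S=1,V=v\}$, written $c=av$. Let $p_c$ and $E_c$ denote density and expectation within $c$. Let $f_a(v\mid u,w,z)$ be the sub-density of $(V=v,S=1)$ given $(A,U,W,Z)=(a,u,w,z)$, and put $m_a(v,u,w,z)=E_{av}(Y\mid u,w,z)$.

## 3 Assumptions

**(B1)** (*Latent g-formula*) $\tau=\{\psi_{\rm Num}(1)-\psi_{\rm Num}(0)\}/\psi_{\rm Den}$, where
$$\psi_{\rm Num}(a)=E\!\int f_0(v\mid U,W,Z)\,m_a(v,U,W,Z)\,dv,\qquad \psi_{\rm Den}=E\!\int f_0(v\mid U,W,Z)\,dv.\tag{1}$$
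The integrals converge absolutely, and $E(SY^2)<\infty$.

This is equation (1) of PST, which follows from their causal assumptions (A1)–(A5) with $(X_0,W,Z)$ as baseline covariates. The proxies are thus treated as ordinary confounders.

**(B2)** (*Overlap*) Both arms contain survivors, and their laws of $V$ are mutually absolutely continuous. The densities of $(U,W,Z)$ in any two strata have a ratio bounded away from $0$ and $\infty$. The bounds may depend on the strata and on $X_0$.

Fix linear spaces $\mathcal G_W$ and $\mathcal G_Z$ of bounded functions of $w$ and of $z$, each containing the constants. These are the permitted direct effects, and they may consist of all bounded functions. Below, $\propto$ hides a factor that depends only on $(u,v)$.

**(B3)** (*Proxies with direct effects*) There are unknown functions with $\log\omega,\log r(v,\cdot)\in\mathcal G_W$ and $\log\beta(v,\cdot),g_a(v,\cdot)\in\mathcal G_Z$ such that:

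- (i) $W\perp Z\mid U$ in every stratum;
- (ii) $p_1(w\mid u)\propto\omega(w)p_0(w\mid u)$ and $p_{0v}(w\mid u)\propto r(v,w)p_{1v}(w\mid u)$;
- (iii) $p_{0v}(z\mid u)\propto\beta(v,z)p_0(z\mid u)$;
- (iv) $m_a(v,u,w,z)=\mu_a(v,u,w)+g_a(v,z)$ for some $\mu_a$.

Part (ii) says that $U$ does not modify the odds ratio between $W$ and $A$, at baseline or among survivors. Parts (iii) and (iv) allow multiplicative effects of $Z$ on survival and additive effects on the outcome. The effects of $Z$ on treatment and of $W$ on the outcome may interact with $U$.

For instance, suppose that $W\perp(A,Z)\mid U$ and
$$f_a(v\mid u,w,z)=s(v,u,w)\,s_a(v,u)\,\alpha_a(v,w)\,\beta_a(v,z).\tag{2}$$
Without time-varying covariates, this is an additive hazards model. Parts (i)–(iii) then hold with $\omega=1$, $r=\alpha_0/\alpha_1$ and $\beta=\beta_0$. The proxy assumption (A6) of PST corresponds to $s=\alpha_a=\beta_a=1$ and $g_a=0$.

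**(B4)** (*Completeness*) In every stratum $c$, a square-integrable $e(U)$ is zero if $E_c\{e(U)\mid Z\}=0$ or $E_c\{e(U)\mid W\}=0$.

Our last condition uses the following spaces, which are determined by the observed law:
$$\mathcal N_c^Z=\{\nu\in L_2(p_c):E_c\{\nu(Z)\mid W\}=0\},\qquad \mathcal U_c^Z=\{t\text{ bounded}:t\nu\in\mathcal N_c^Z\text{ for all }\nu\in\mathcal N_c^Z\}.$$
Define $\mathcal N_c^W$ and $\mathcal U_c^W$ by exchanging $W$ and $Z$.

**(B5)** (*Rigidity*) In every stratum, $\mathcal G_W\cap\mathcal U_c^W$ and $\mathcal G_Z\cap\mathcal U_c^Z$ contain only constants.

Under (B3)(i) and (B4), $\mathcal N_c^Z$ consists of the unbiased estimators of zero in the model $\{p_c(z\mid u)\}$ with parameter $u$; see Supplement A.1. Thus $t\in\mathcal U_c^Z$ means that $t$ is uncorrelated with each of them at almost every $u$. This is the criterion of Lehmann and Scheffé (1950) for a UMVUE.

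If $\mathcal G_W$ and $\mathcal G_Z$ contain only constants, (B5) is vacuous and we are in the setting of PST, apart from three technical differences. Our overlap condition is bounded and includes the proxies. Completeness is imposed in all strata. Finally, (B3)(iv) conditions on $W$, which is justified by their Figure 1.

## 4 Nonparametric Proximal Identification

### 4.1 Identification of the Conditional Separable Effect

We first recover the direct effects.

**Lemma 4.1.** *Under (B2)–(B5), the functions in (B3) satisfy*
$$\begin{aligned}
E_0\{\omega\varphi\mid Z\}&=0\quad\forall\varphi\in\mathcal N_1^W, & E_{1v}\{r\varphi\mid Z\}&=0\quad\forall\varphi\in\mathcal N_{0v}^W,\\
E_0\{\beta(v,Z)\nu\mid W\}&=0\quad\forall\nu\in\mathcal N_{0v}^Z, & E_{av}\{(Y-g_a)\nu\mid W\}&=0\quad\forall\nu\in\mathcal N_{av}^Z.
\end{aligned}$$
*Within the permitted classes, the solutions are unique up to factors (for $\omega,r,\beta$) and additive terms (for $g_a$) that do not depend on the proxies.*

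Fix any measurable version of these solutions. For $a\in\{0,1\}$, define outcome CBFs $h^{(a)}(v,w)$ by
$$E_{1v}[\omega^a r\{Y-g_1-h^{(a)}\}\mid Z]=0.\tag{3}$$
For each fixed value $z$, put
$$R_0(z)=Y-g_0(V,Z)+g_0(V,z),\qquad R_1(z)=h^{(1)}(V,W)+g_1(V,z),\qquad R_2(z)=1,$$
and define $H_j(w,z)$ by
$$E_0\Big[\omega(W)\Big\{S\,\frac{\beta(V,z)}{\beta(V,Z)}\,R_j(z)-H_j(W,z)\Big\}\Bigm|Z\Big]=0.\tag{4}$$
Equation (4) removes the direct effects of the observed $Z$ and substitutes those of $z$.

For $\chi\in\{1,g_0,g_1\}$ and each fixed $v$, define treatment CBFs $Q[\chi](v,z)$ and $q^{(a)}(v,z)$ by
$$E\big[\beta(v,Z)\{(1-A)\,\omega(W)\,Q[\chi](v,Z)-A\chi(v,Z)\}\mid W\big]=0,\tag{5}$$
$$E\big\{A\,r\,q^{(a)}-(1-A)(Q[1])^a\mid W,S=1,V\big\}=0.\tag{6}$$
Solutions need not be unique. We require the terms in (3)–(6) to be square integrable within strata, and the expectations below to exist. Omitted arguments are the observed ones.

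**Theorem 4.2.** *Suppose that (B1)–(B5) hold.*

*(i) If (3) and (4) have solutions, then*
$$\tau=\frac{E[(1-A)S\{h^{(0)}+g_1-Y\}+A\{H_1(W,Z)-H_0(W,Z)\}]}{E\{(1-A)S+AH_2(W,Z)\}}.$$

*(ii) If (3) and (5) have solutions, then*
$$\tau=\frac{M+E\big[(1-A)S\big\{g_1-Y+\omega\big(Q[g_1]-Q[g_0]-Q[1](Y-g_0)\big)\big\}\big]}{E[(1-A)S\{1+\omega Q[1]\}]},\tag{7}$$
*where $M=E[(1-A)S\{h^{(0)}+\omega Q[1]h^{(1)}\}]$.*

*(iii) If (5) and (6) have solutions, then (7) holds with $M=E[AS\,r\{q^{(0)}+\omega q^{(1)}\}(Y-g_1)]$.*

When $\omega=r=\beta=1$ and $g_a=0$, these formulas reduce to Theorem 4.1 of PST. In their notation, $h^{(0)}=h^{(1)}=h_1^*$, $H_a=h_0^*(\cdot\,;a)$ for $a\in\{0,1\}$, $H_2=h_2^*$, $1+Q[1]=q_0^*$ and $q^{(0)}+q^{(1)}=q_1^*$. Lemma 4.1 also shows that, within our model, the observed law reveals whether these direct effects are absent.

In a randomized trial, (B1) becomes
$$\tau=E\{m_1(V,U,W,Z)-Y\mid A=0,S=1\},\tag{8}$$
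and only the survivor strata matter.

**Theorem 4.3.** *Suppose that (B1) holds in the form (8), and that (B2), (B3)(i), (B4) and (B5) hold in the survivor strata. Suppose also that the relation for $r$ in (B3)(ii) holds, and that (B3)(iv) holds for $a=1$. Then $r$ and $g=g_1$ are identified as in Lemma 4.1. If $h=h^{(0)}$ solves (3), or $q=q^{(0)}$ solves (6), then, respectively,*
$$\tau=E(h+g-Y\mid A=0,S=1),\qquad \tau=\frac{E[S\{Arq-(1-A)\}(Y-g)]}{\Pr(A=0,S=1)}.$$

Formula (8) requires only that the dismissibility conditions of Stensrud et al. (2023) hold for the full history of measured and hidden covariates. It does not depend on when each covariate is realized. Hence $U$ may be a time-varying process in Theorem 4.3.

For the same reason, the covariate history can play the role of $Z$. Suppose that $W$ is a valid proxy, that $m_1=\mu(U,W)+g(X_1,\dots,X_T)$, and that the history satisfies the remaining conditions placed on $Z$. Then the CSE is identified without a treatment proxy.

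### 4.2 Rigidity for a Continuous Confounder

For categorical data, the algebra of UMVUEs is described by Kagan and Konikov (2006). We consider a continuous confounder that is measured twice. Say that $t$ *levels off* if $\lim_{s\to\infty}t(z_1+s,z_2+s)$ exists for every $z$.

**Theorem 4.4.** *Suppose that (B3)(i) and (B4) hold in a stratum $c$, and that there $Z=(U+\epsilon_1,U+\epsilon_2)$ with $U,\epsilon_1,\epsilon_2$ independent.*

*(i) Let $U$ have a positive density on $\mathbb R$, and let $\epsilon_j$ have density $e^{\ell_j}$ with $\ell_j\in C^3(\mathbb R)$. Let $\mathcal G_Z$ consist of the bounded functions that level off. Then $\mathcal G_Z\cap\mathcal U_c^Z$ contains a nonconstant function if and only if both errors are Gaussian, or $e^{b\epsilon_1}$ and $e^{b\epsilon_2}$ are both gamma distributed for some $b\ne0$.*

*(ii) Let $U$ have any law on $\mathbb R^d$. Let the $2d$ error coordinates be independent with density $e^\ell$, where $\ell\in C^2(\mathbb R)$ is even and concave and $\ell''(x)\to0$ as $|x|\to\infty$. Then $\mathcal U_c^Z$ contains only constants.*

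The same statements hold for $W$. They persist if the law of $(U,Z)$ is reweighted by a product $e(u)b(z)$ of functions bounded away from $0$ and $\infty$ (Supplement A.1). Part (ii) covers logistic errors and permits all bounded direct effects.

Part (i) is close in spirit to Bondesson's (1975) study of UMVUEs in location families. Its exceptions are the exponential location families of Dynkin (1951) and Ferguson (1962). Our proof uses an ancillary statistic, as do Kagan and Malinovsky (2013).

As an example, take a trial in which $W$ and $Z$ are independent pairs of logistic measurements of a scalar $U$ with finite variance. Let
$$\Pr(S=1\mid A=a,U,W,Z)=s_a(U)\alpha(W)^a\beta_a(Z),\qquad m_a=b_aU+\tilde\mu_a(W)+g_a(Z).$$
All the functions are unknown and bounded, and the survival factors are bounded away from zero. Completeness holds because the logistic characteristic function has no zeros. Rigidity follows from Theorem 4.4(ii). Moreover, $r=1/\alpha$, and $h=b_1W_1+\tilde\mu_1(W)$ solves (3). The CSE is therefore identified, although each proxy affects both survival and the outcome.

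### 4.3 Necessity of the Conditions

**Theorem 4.5.** *Fix any law of $(U,W,Z)$ in which $U$ is nondegenerate, $W\perp Z\mid U$, and both proxies are complete. Suppose that its density relative to the product of the marginals is bounded away from $0$ and $\infty$. Consider randomized trials with this baseline law, no covariates and a binary outcome.*

*(i) Suppose that rigidity fails for $W$ or for $Z$ under this law. Then there are a trial $P^0$, with valid proxies and bounded CBFs, and a constant $c_0>0$ with the following property. For every $\gamma>0$ there is a path $P^\varepsilon$ through $P^0$ that satisfies all assumptions of Theorem 4.3 except (B5), has bounded treatment CBFs, and obeys*
$$|\tau(P^\varepsilon)-\tau(P^0)|\ge c_0|\varepsilon|,\qquad d_H(P^\varepsilon_{\rm obs},P^0_{\rm obs})\le\gamma|\varepsilon|$$
*for small $\varepsilon$, where $d_H$ is Hellinger distance. Hence no regular root-$N$ estimator exists at $P^0$. If $U$ takes finitely many values, the observed law can be kept exactly constant along the path.*

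*(ii) Whether or not rigidity holds, the CSE is not identified if either (B3)(iv) or the relation for $r$ in (B3)(ii) is deleted.*

Exact nonidentification can also follow from a failure of rigidity when $U$ is continuous. Supplement B.4 gives a Gaussian example.

## 5 Semiparametric Inference

### 5.1 An Orthogonal Estimating Function

We work in the setting of Theorem 4.3. The influence function of PST needs two new terms, which absorb the errors in estimating $g$ and $r$. They involve $\mathbb R^J$-valued functions $\nu,\chi,\xi$ of $(V,Z)$ and $\varphi,\kappa,\eta$ of $(V,W)$, for some finite $J$. With all expectations conditional on $(S=1,V)$, these solve
$$\begin{aligned}
&E(A\nu\mid W)=0, &&E[A\{(Y-g)\varphi-\kappa\}\mid Z]=0, &&E\{A\nu^\top\varphi+Arq-(1-A)\mid Z\}=0,\\
&E\{(1-A)\eta\mid Z\}=0, &&E\{Ar\chi-(1-A)\xi\mid W\}=0, &&E[A\{\eta^\top\chi+q(Y-g-h)\}\mid W]=0.
\end{aligned}\tag{9}$$
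As with CBFs, we assume that solutions exist. Supplement A.2 gives a sufficient condition. Let $\theta=(h,q,r,g,\nu,\varphi,\kappa,\eta,\chi,\xi)$ and
$$\Psi(\theta)=S\big[(1-A)(h+g)+Arq(Y-g-h)+A\nu^\top\{(Y-g)\varphi-\kappa\}+\eta^\top\{Ar\chi-(1-A)\xi\}\big].$$

### 5.2 Estimation and Inference

We use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). Let $\widehat\Psi_i$ be $\Psi$ evaluated at $O_i$ and at an estimate $\widehat\theta$ computed from the other folds. With $I=(1-A)S$ and its sample mean $\bar I$, set
$$\widehat\tau=\frac{\sum_i(\widehat\Psi_i-I_iY_i)}{\sum_iI_i},\qquad \widehat\sigma^2=\frac1{N\bar I^2}\sum_i\{\widehat\Psi_i-I_i(Y_i+\widehat\tau)\}^2.$$
Norms below are $L_2$ norms among survivors.

**(B6)** (*Boundedness*) The solutions $\theta$, their estimates, and $E(Y^2\mid A,S=1,V,W,Z)$ are bounded by a constant.

**(B7)** (*Rates*) Each component of $\widehat\theta$ is consistent. For any two components that are multiplied together in $\Psi$, the product of the error norms is $o_P(N^{-1/2})$.

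**Theorem 5.1.** *Under the assumptions of Theorem 4.3, (B6) and (B7),*
$$\sqrt N(\widehat\tau-\tau)=N^{-1/2}\sum_i{\rm IF}(O_i)+o_P(1),\qquad {\rm IF}=\frac{\Psi(\theta)-I(Y+\tau)}{E(I)}.$$
*The limit law is $N\{0,E({\rm IF}^2)\}$, and $\widehat\sigma^2$ is consistent for its variance.*

## 6 Concluding Remarks

Proximal identification of the CSE does not require a valid proxy, even when the confounder is continuous. The exclusion restrictions can be replaced by the absence of effect modification by $U$, together with rigidity.

The replacement has a cost. The proxies must still be conditionally independent, and their direct effects must be bounded. Rigidity is a substantive condition: a single Gaussian measurement of a continuous confounder fails it when all bounded direct effects are permitted. Theorem 5.1 covers trials only and assumes the rates in (B7). We have not constructed nuisance estimators that attain those rates, and we make no claim of efficiency.

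# Supplementary Material

## A Details of the Main Paper

### A.1 Properties of $\mathcal N$ and $\mathcal U$

By (B3)(i), $E_c(\nu\mid W)=E_c\{E_c(\nu\mid U)\mid W\}$. So (B4) gives
$$\mathcal N_c^Z=\{\nu\in L_2(p_c):E_c\{\nu(Z)\mid U\}=0\}.\tag{S.1}$$
We record three facts, which hold equally for $W$.

(a) The space $\mathcal U_c^Z$ is an algebra containing the constants. It is closed under uniform limits because $\mathcal N_c^Z$ is closed in $L_2$. By the Weierstrass theorem, it contains $\log t$ whenever it contains a function $t$ with positive infimum.

(b) Suppose that two laws of $(U,Z)$ have a density ratio bounded away from $0$ and $\infty$, and that $p_{c'}(z\mid u)\propto\rho(z)p_c(z\mid u)$ with $\log\rho$ bounded. Their $L_2$ spaces coincide, so (S.1) gives $\mathcal N_c^Z=\rho\,\mathcal N_{c'}^Z$. Consequently $\mathcal U_c^Z=\mathcal U_{c'}^Z$.

(c) If $t\in\mathcal U_c^Z$ and $E_c(t\mid U)$ is a constant $\lambda$, then $t$ is constant. Indeed, $t-\lambda\in\mathcal N_c^Z$, so ${\rm Var}_c(t)=E_c\{t(t-\lambda)\}=0$.

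### A.2 Existence of the Auxiliary Functions

**Lemma A.1.** *In the setting of Theorem 4.3, suppose that $U$ takes $J$ values, $Y$ is bounded, and $\mathcal U_{1v}^Z$ and $\mathcal U_{0v}^W$ contain only constants. Then, at each $v$, bounded $h$, $q$ and solutions of (9) exist.*

*Proof.* Work first in stratum $1v$, and let $\rho(Z)$ be the vector of posterior probabilities of $U$. By (S.1), $\nu\in\mathcal N^Z$ if and only if $E(\nu\rho)=0$. We claim that every bounded mean-zero $e(Z)$ equals $\nu^\top\rho$ for a bounded vector $\nu$ with entries in $\mathcal N^Z$.

Consider the linear space of matrices $E(\zeta\rho^\top)$, where $\zeta(Z)$ is bounded and $\zeta^\top\rho=0$. Let $\Lambda$ be orthogonal to this space. Taking $\zeta$ to be the component of $\Lambda\rho$ orthogonal to $\rho$ gives $\Lambda\rho=t\rho$, where $t=\mathbf 1^\top\Lambda\rho$. Then $E(t\nu\rho)=\Lambda E(\nu\rho)$, so $t\in\mathcal U^Z$ and $t$ is constant. Therefore
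$$\langle\Lambda,\mathbf 1E(e\rho^\top)\rangle=E(et)=0.$$
It follows that some $\zeta$ has $E(\zeta\rho^\top)=-\mathbf 1E(e\rho^\top)$. Then $\nu=e\mathbf 1+\zeta$ proves the claim. The same claim holds for $W$ in stratum $0v$, with posterior vector $\rho_0(W)$.

By completeness, every function of $U$ is the conditional mean given $U$ of a bounded function of either proxy. Choose $\varphi$ and $\xi$ with $E_{1v}(\varphi_u\mid U)=E_{0v}(\xi_u\mid U)=1\{U=u\}$. The equations for $h,q,\kappa,\chi$ each prescribe one such conditional mean, so they have bounded solutions.

The two equations in the last column of (9) now read
$$\nu^\top\rho=\frac{E(1-A-Arq\mid Z)}{\Pr(A=1\mid Z)},\qquad \eta^\top\rho_0=-\frac{r\,E\{Aq(Y-g-h)\mid W\}}{\Pr(A=0\mid W)}.$$
Their right sides are bounded by (B2). They have mean zero in strata $1v$ and $0v$, by (6) and (3) respectively. The claim supplies $\nu$ and $\eta$. ∎

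## B Proof

### B.1 Proof of Lemma 4.1

Each of the first three equations says that $\rho\mathcal N_{c'}\subseteq\mathcal N_c$, where $(\rho,c,c')$ is $(\omega,0,1)$, $(r,1v,0v)$ or $(\beta,0,0v)$. This holds with equality by A.1(b). If $\rho'$ is another solution, then $(\rho'/\rho)\mathcal N_{c'}\subseteq\mathcal N_{c'}$. By A.1(a), $\log\rho'-\log\rho$ lies in $\mathcal G\cap\mathcal U_{c'}$, so it is constant by (B5).

For $\nu\in\mathcal N_{av}^Z$, assumption (B3) and (S.1) give
$$E_{av}\{(Y-g_a)\nu\mid U,W\}=\mu_aE_{av}(\nu\mid U)=0.$$
This proves the fourth equation. If $g_a'$ also solves it, subtraction gives $g_a'-g_a\in\mathcal G_Z\cap\mathcal U_{av}^Z$, so the difference is constant. ∎

### B.2 Proof of Theorems 4.2 and 4.3

Every version in Lemma 4.1 satisfies (B3), after an additive term is absorbed into $\mu_a$. By (B3)(i) and (iii), the ratio $p_{0v}(u,w,z)/p_0(u,w,z)$ depends on $z$ only through the factor $\beta(v,z)$. Hence, for some function $s$,
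$$f_0(v\mid u,w,z)=s(v,u,w)\beta(v,z).\tag{S.2}$$

Let $\Pi_a$ be the measure with density $\Pr(A=a)\,p_a(u,w,z)f_0(v\mid u,w,z)$. By (1),
$$\psi_{\rm Num}(a)=(\Pi_0+\Pi_1)m_a,\qquad \psi_{\rm Den}=(\Pi_0+\Pi_1)1,\qquad \Pi_0F=E\{(1-A)SF\}.$$
Under $\Pi_a$, the density of $W$ given $(v,u,z)$ is proportional to
$$p_a(w\mid u)\,\frac{p_{0v}(w\mid u)}{p_0(w\mid u)}\ \propto\ \omega^a(w)\,r(v,w)\,p_{1v}(w\mid u).\tag{S.3}$$

**Part (i).** By (B3)(i) and (iv), the left side of (3) equals $E_{1v}\{e(U)\mid Z\}$, where
$$e(U)=E_{1v}\{\omega^ar(\mu_1-h^{(a)})\mid U\}.$$
Completeness gives $e=0$. By (S.3),
$$\mu_1-h^{(a)}\ \text{ has conditional mean zero given }(V,U,Z)\text{ under }\Pi_a.\tag{S.4}$$
In particular, $\Pi_0m_1=E\{(1-A)S(h^{(0)}+g_1)\}$. Also $\Pi_0m_0=E\{(1-A)SY\}$.

We next compute the integrals under $\Pi_1$. Let $F_0=m_0$, $F_1=h^{(1)}+g_1$ and $F_2=1$, and put
$$G_j(u,w,z)=\int f_0(v\mid u,w,z)F_j(v,u,w,z)\,dv.$$
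By (S.2) and (B3)(iv), for each fixed $z$,
$$E_0\Big\{S\frac{\beta(V,z)}{\beta(V,Z)}R_j(z)\Bigm|U,W,Z\Big\}=G_j(U,W,z),$$
which does not depend on $Z$. So (4), (B3)(i) and completeness give
$$E_0[\omega(W)\{G_j(U,W,z)-H_j(W,z)\}\mid U]=0.$$
By (B3)(ii), this says that $E_1\{G_j(U,W,z)-H_j(W,z)\mid U=u\}=0$. By Fubini's theorem it holds for almost every pair $(u,z)$.

Since $W\perp Z\mid U$ in arm $1$, integration against $p_1(u,z)$ gives $E\{AH_j(W,Z)\}=E(AG_j)$. For $j=0$ and $j=2$, this is $\Pi_1m_0$ and $\Pi_11$. For $j=1$, integrate first over $w$ and use (S.4) to obtain $\Pi_1m_1$. This proves (i).

**A transfer identity.** Let $(\rho,c,c')$ be $(\omega,0,1)$ or $(r,1v,0v)$, so that $p_{c'}(w\mid u)=b(u)\rho(w)p_c(w\mid u)$ for some $b$. In the second case, condition throughout on $(S=1,V=v)$. Let $I_c$ be the indicator of the arm of $c$, and let $\pi_c=E(I_c)$. For square-integrable $x(Z)$ and $x'(Z)$,
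$$E(I_c\rho x-I_{c'}x'\mid W)=0\quad\Longrightarrow\quad E(I_c\rho x-I_{c'}x'\mid U,W)=0.\tag{S.5}$$
To see this, multiply the last conditional expectation by the density of $(U,W)$. By (B3)(i), the product is $\rho(w)p_c(u,w)e(u)$, where
$$e(u)=\pi_cE_c(x\mid u)-\pi_{c'}b(u)\frac{p_{c'}(u)}{p_c(u)}E_{c'}(x'\mid u).$$
This function is square integrable by (B2). The hypothesis says that $E_c\{e(U)\mid W\}=0$, so $e=0$.

**Parts (ii) and (iii).** We derive each identity at a fixed $v$ and integrate over $v$ at the end. Apply (S.5) to (5) and multiply by $s(v,U,W)F(v,U,W)$. By (S.2),
$$\Pi_1(F\chi)=\Pi_0(\omega Q[\chi]F)$$
for every square-integrable $F$ that does not depend on $z$. Therefore
$$\psi_{\rm Den}=\Pi_0(1+\omega Q[1]),\qquad \psi_{\rm Num}(a)=\Pi_0\{(1+\omega Q[1])\mu_a+g_a+\omega Q[g_a]\}.$$
For $a=0$ we may replace $\mu_0$ by $Y-g_0$. This gives (7) with
$$M=\sum_{a=0}^1\Pi_0\{(\omega Q[1])^a\mu_1\}.$$

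By (S.3) and (S.4), $\omega^a(\mu_1-h^{(a)})$ has conditional mean zero given $(V,U,Z)$ under $\Pi_0$. So $\mu_1$ may be replaced by $h^{(a)}$ in the $a$th summand, which proves (ii).

For (iii), apply (S.5) to (6) and multiply by $\omega^a\mu_1$. The $a$th summand equals $E(AS\,r\omega^aq^{(a)}\mu_1)$. Here $\mu_1$ may be replaced by $Y-g_1$.

**Theorem 4.3.** By (8), $\tau=\Pi_0(m_1-m_0)/\Pi_01$. The arguments above for $r$, $g_1$, $h^{(0)}$ and $q^{(0)}$ use only the assumptions of Theorem 4.3, and they give both formulas. ∎

### B.3 Proof of Theorem 4.4

Let $\Delta=Z_2-Z_1$, which is independent of $U$. Let $\mathcal N^\infty$ consist of the bounded elements of (S.1). Let $\mathcal U^\infty\supseteq\mathcal U_c^Z$ be the algebra of bounded functions $t$ with $t\mathcal N^\infty\subseteq\mathcal N^\infty$. For bounded $b$, we have $b(\Delta)-Eb(\Delta)\in\mathcal N^\infty$. Hence
$$E\{t(Z)b(\Delta)\mid U\}=E\{t(Z)\mid U\}\,Eb(\Delta)\qquad(t\in\mathcal U^\infty).\tag{S.6}$$

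**Part (i), only if.** Let $t\in\mathcal U^\infty$ be nonconstant and level off.

*Step 1: a statistic independent of $\Delta$.* Since $U$ has a positive density, $\mathcal N^\infty$ is invariant under the shifts $z\mapsto z+(s,s)$. So is $\mathcal U^\infty$. By Fubini's theorem, $\mathcal U^\infty$ contains
$$t_n(z)=\int t(z_1+s,z_2+s)\,n\phi(ns)\,ds,$$
where $\phi$ is the standard normal density. Define
$$\Theta(z)=\big(s\mapsto t_n(z_1+s,z_2+s)\big)_{n\ge1}\in C(\mathbb R)^{\mathbb N}.$$

Every polynomial in finitely many coordinates of $\Theta$ lies in $\mathcal U^\infty$ and is continuous under the shifts. For such a polynomial, both sides of (S.6) are continuous in $u$, so the identity holds at $u=0$. The coordinates are bounded, and therefore $\Theta(\epsilon_1,\epsilon_2)$ is independent of $\Delta$.

*Step 2: the conditional densities are translates.* Let $\sigma_x$ denote translation by $x$ on $C(\mathbb R)^{\mathbb N}$, so that $\Theta(\epsilon_1,\epsilon_2)=\sigma_{\epsilon_1}\Theta(0,\Delta)$. The density of $\epsilon_1$ given $\Delta=\delta$ is
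$$k_\delta(x)\propto\exp\{\ell_1(x)+\ell_2(x+\delta)\}.$$
By Step 1, the law of $\sigma_x\Theta(0,\delta)$ under $x\sim k_\delta$ is the same for almost all $\delta$. Fix one such $\delta_0$ and put $\vartheta=\Theta(0,\delta_0)$. The orbit of $\vartheta$ is $\sigma$-compact, hence Borel, and it has probability one. So for almost every $\delta$ there is a number $x_\delta$ with $\Theta(0,\delta)=\sigma_{x_\delta}\vartheta$.

Suppose that $\sigma_p\vartheta=\vartheta$ for some $p>0$. Then each $x\mapsto t_n(x,x+\delta)$ is periodic and has a limit at infinity, so it is constant. Letting $n\to\infty$ shows that $t$ is a function of $\Delta$. By A.1(c), whose proof applies to $\mathcal U^\infty$, $t$ is constant. This is a contradiction.

Thus $x\mapsto\sigma_x\vartheta$ is injective. Comparing the probabilities of the images of compact intervals gives
$$k_\delta(x)=k_{\delta_0}(x+x_\delta)\quad\text{for all }x\text{ and almost all }\delta.$$

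*Step 3: solving the equation.* Take logarithms and differentiate once and twice in $x$. With $L=\log k_{\delta_0}$, the $C^1$ map
$$z\mapsto\big(\ell_1'(z_1)+\ell_2'(z_2),\ \ell_1''(z_1)+\ell_2''(z_2)\big)$$
sends almost every $z$ into the $C^1$ curve $\{(L'(x),L''(x)):x\in\mathbb R\}$. That curve has planar measure zero. By the inverse function theorem, the Jacobian of the map vanishes everywhere:
$$\ell_1''(z_1)\ell_2'''(z_2)=\ell_1'''(z_1)\ell_2''(z_2).$$
Neither $\ell_j''$ vanishes identically, because $e^{\ell_j}$ is integrable. Hence $\ell_j'''=b\ell_j''$ with a common constant $b$. If $b=0$, both errors are Gaussian. Otherwise $\ell_j(x)=a_jx-c_je^{bx}+\text{const}$, so $e^{b\epsilon_j}$ is gamma distributed.

**Part (i), if.** In either case, the laws of $Z$ given $U=u$ form a one-parameter exponential family whose natural parameter ranges over an open interval. Its sufficient statistic is $B=\sum_jZ_j/{\rm Var}(\epsilon_j)$ or $B=\sum_jc_je^{bZ_j}$. For $\nu\in\mathcal N_c^Z$, sufficiency and uniqueness of Laplace transforms give $E(\nu\mid B,U)=0$. So $\arctan B$ lies in $\mathcal U_c^Z$. It is nonconstant and levels off.

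**Part (ii).** Let $t\in\mathcal U_c^Z$. By (S.6), $E(t\mid U,\Delta)=\lambda(U)$ for some function $\lambda$. Given $(U,\Delta)=(u,\delta)$, the coordinates of $(Z_1+Z_2)/2-u$ are independent, with even unimodal densities
$$k_{\delta_i}(x)\propto\exp\{\ell(x+\delta_i/2)+\ell(x-\delta_i/2)\}.$$
Since $\ell''\to0$, the ratio $k_{\delta_i}(x)/k_{\delta_i}(0)$ tends to one locally uniformly as $|\delta_i|\to\infty$. Hence $k_{\delta_i}(0)\to0$.

A unimodal density $k$ satisfies $\|k(\cdot-s)-k\|_1\le2|s|\max k$. Thus, for almost all $u,u',\delta$,
$$|\lambda(u)-\lambda(u')|\le2\|t\|_\infty\sum_i|u_i-u_i'|\,k_{\delta_i}(0).$$
Letting $\min_i|\delta_i|\to\infty$ shows that $\lambda$ is constant. Now apply A.1(c). ∎

### B.4 Proof of Theorem 4.5

Expectations refer to the baseline law. In every trial, $\Pr(A=1)=1/2$, survival in arm $1$ has probability $1/2$, and $m_0=1/2$.

Let $k(w,u)$ and $l(u,z)$ be the densities of $(W,U)$ and $(U,Z)$ relative to the products of their marginals. Write $\circ$ for composition of kernels under the law of $U$, so that $k\circ l$ is the corresponding density of $(W,Z)$. For a bounded kernel $\Lambda(u,u')$, define
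$$\delta_W(u,w)=\frac{(k\circ\Lambda)(w,u)}{k(w,u)},\qquad \delta_Z(u,z)=\frac{(\Lambda\circ l)(u,z)}{l(u,z)}.$$
These functions are bounded, and
$$E(\delta_W\mid W,Z)=E(\delta_Z\mid W,Z)=\bar\delta:=\frac{k\circ\Lambda\circ l}{k\circ l}.$$

**Part (i).** Let $t$ be a nonconstant element of $\mathcal G\cap\mathcal U$ for one proxy, scaled so that $0\le t\le1$. The joint density is positive, so $v_0=E\{{\rm Var}(t\mid U)\}>0$.

*Approximation.* In $L_2$ of the product of the marginals, $t\cdot(k\circ l)$ is orthogonal to $\mathcal N^W\otimes L_2$ and to $L_2\otimes\mathcal N^Z$. It therefore lies in $(\mathcal N^W)^\perp\otimes(\mathcal N^Z)^\perp$. By (S.1), these two factors are the closures of $\{E(a(U)\mid W)\}$ and $\{E(b(U)\mid Z)\}$.

Hence, for any $\gamma'>0$, some finite sum $\Lambda(u,u')=\sum_ja_j(u)b_j(u')$ of bounded functions achieves $\|\bar\delta-t\|_2\le\gamma'$. By completeness of $Z$, we may take $a_j=E\{\chi_j(Z)\mid U\}$ with $\chi_j$ bounded. If $U$ is finite, the spaces are finite dimensional and we may take $\bar\delta=t$.

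*The case $t=t(Z)$.* Set
$$\Pr(S=1\mid A=0,U,W,Z)=\tfrac12E(1+t\mid U),\qquad m_1=\tfrac12+\varepsilon(\delta_W-t).$$
The assumptions other than (B5) hold, with $r=1$, $g=-\varepsilon t$ and $q=1+t$. At $\varepsilon=0$ the proxies are valid and $h=1/2$. The only observed quantity that changes is the success probability of $Y$ in arm $1$, which moves by $\varepsilon(\bar\delta-t)$.

Since $W\perp Z\mid U$, we have $E\{\delta_WE(1+t\mid U)\}=E\{\bar\delta(1+t)\}$. Therefore
$$\tau(P^\varepsilon)=\varepsilon\,\frac{v_0+E\{(\bar\delta-t)(1+t)\}}{E(1+t)}.\tag{S.7}$$

*The case $t=t(W)$.* Set $m_1=E(t\mid U)$ and $l_\varepsilon=e^{-\varepsilon\Lambda}\circ l$, where the exponential is that of the integral operator $\Lambda$. Let
$$\Pr(S=1\mid A=0,U,W,Z)=\tfrac12e^{\varepsilon t}\,l_\varepsilon/l=\tfrac12\{1+\varepsilon(t-\delta_Z)+O(\varepsilon^2)\}.$$
Among survivors in arm $0$, the density is proportional to $e^{\varepsilon t(w)}k(w,u)l_\varepsilon(u,z)$. So conditional independence holds and $r=e^{\varepsilon t}$. Completeness persists because $e^{-\varepsilon\Lambda}$ is invertible and the remaining factors are bounded away from $0$ and $\infty$.

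A treatment CBF is any $q$ with $E(q\mid U)=e^{-\varepsilon\Lambda}1$. The right side lies in the span of $1$ and the $a_j$, so a bounded $q$ exists. At $\varepsilon=0$ the proxies are valid and $h=t$.

The observed survival probability moves by $\varepsilon(t-\bar\delta)/2+O(\varepsilon^2)$. Since $m_1=E(t\mid U,Z)$,
$$\frac{d\tau(P^\varepsilon)}{d\varepsilon}\Big|_{0}={\rm Cov}(m_1,t-\delta_Z)=-v_0+{\rm Cov}(t,t-\bar\delta).$$
If $U$ is finite, then $\bar\delta=t$ and completeness give $tk=k\circ\Lambda$. Hence $e^{\varepsilon t}(k\circ l_\varepsilon)=k\circ l$, and the observed law is constant.

*Conclusion.* In both cases the Hellinger distance is at most $C\gamma'|\varepsilon|+O(\varepsilon^2)$, for an absolute constant $C$. Taking $\gamma'$ small proves both inequalities with $c_0=v_0/4$.

Now take $\varepsilon=x/\sqrt N$ and $\gamma=1/(4x)$. The laws of the two samples are within total variation distance $1/2$, while $\sqrt N\tau$ differs by at least $c_0x$. The limit law of a regular estimator would then put mass at most $3/4$ on $(-c_0x/3,c_0x/3)$ for every $x$. This is impossible.

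**A Gaussian example.** Let $U$, $W-U$ and $Z-U$ be independent standard normal variables. Given $(W,Z)$, the variable $3U-W$ is $N(Z,3)$. So $\delta_W=\Phi(3U-W)$ has conditional mean $t(Z)=\Phi(Z/2)$. The first construction then leaves the observed law unchanged, while (S.7) gives $\tau=\varepsilon v_0/E(1+t)\ne0$.

**Part (ii).** By completeness, there is a bounded $\chi$ such that $e(U)=E\{\chi(Z)\mid U\}$ is nonzero, has mean zero and satisfies $|e|\le1/2$. Take $\Lambda(u,u')=e(u')$. Then $\Lambda\circ\Lambda=0$, $E(\delta_W\mid U)=e(U)$ and $E(\delta_Z\mid U)=0$.

To violate only (B3)(iv), let survival in arm $0$ have probability $(1+e)/2$, and let $m_1=1/2+\varepsilon(\delta_W-\delta_Z)$.

To violate only the relation for $r$, let $m_1=1/2+e$, and let survival in arm $0$ have probability $(1+\varepsilon\delta_W)(1-\varepsilon\delta_Z)/2$. The survivor kernels are $k\circ({\rm id}+\varepsilon\Lambda)$ and $({\rm id}-\varepsilon\Lambda)\circ l$. The two operators are mutually inverse, so completeness persists and the composition is still $k\circ l$.

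In both constructions the observed law is free of $\varepsilon$, while $\tau=\varepsilon E(e^2)$. ∎

### B.5 Proof of Theorem 5.1

By (3) and the middle column of (9), the last three terms of $\Psi(\theta)$ have mean zero. Theorem 4.3 then gives $E\Psi(\theta)=E\{I(Y+\tau)\}$.

Among survivors, each partial derivative of $\Psi$ has conditional mean zero given the arguments of the corresponding component:

| Component | Derivative | Given $V$ and | Reason |
|---|---|---|---|
| $h$ | $1-A-Arq$ | $W$ | (6) |
| $q$ | $Ar(Y-g-h)$ | $Z$ | (3) |
| $g$ | $1-A-Arq-A\nu^\top\varphi$ | $Z$ | (9) |
| $r$ | $A\{q(Y-g-h)+\eta^\top\chi\}$ | $W$ | (9) |
| $\nu$ | $A\{(Y-g)\varphi-\kappa\}$ | $Z$ | (9) |
| $\varphi$ | $A(Y-g)\nu$ | $W$ | Lemma 4.1, as $\nu_j\in\mathcal N_{1v}^Z$ |
| $\kappa$ | $-A\nu$ | $W$ | (9) |
| $\eta$ | $Ar\chi-(1-A)\xi$ | $W$ | (9) |
| $\chi$ | $Ar\eta$ | $Z$ | Lemma 4.1, as $\eta_j\in\mathcal N_{0v}^W$ |
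| $\xi$ | $-(1-A)\eta$ | $Z$ | (9) |

Condition on the training folds and expand the polynomial $\Psi(\widehat\theta)$ around $\theta$. The linear terms have mean zero by the table. Since $\Psi$ is affine in each component, every other term contains the errors of two distinct components that are multiplied together in $\Psi$. By (B6), the Cauchy–Schwarz inequality and (B7), the conditional mean of $\Psi(\widehat\theta)-\Psi(\theta)$ is $o_P(N^{-1/2})$.

By (B6) and consistency, its conditional second moment is $o_P(1)$. Chebyshev's inequality in each fold gives
$$N^{-1/2}\sum_i\{\widehat\Psi_i-\Psi(O_i;\theta)\}=o_P(1).$$
The expansion and the normal limit now follow from
$$\widehat\tau-\tau=(N\bar I)^{-1}\sum_i\{\widehat\Psi_i-I_i(Y_i+\tau)\}.$$
Markov's inequality also gives $N^{-1}\sum_i\{\widehat\Psi_i-\Psi(O_i;\theta)\}^2=o_P(1)$. Together with the consistency of $\widehat\tau$ and the law of large numbers, this proves that $\widehat\sigma^2$ is consistent. ∎

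## References

Bahadur, R. R. (1957). On unbiased estimates of uniformly minimum variance. *Sankhyā*, 18:211–224.

Ben-Moshe, D., D'Haultfœuille, X., and Lewbel, A. (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. *Journal of Econometrics*, 200:207–222.

Bondesson, L. (1975). Uniformly minimum variance estimation in location parameter families. *Annals of Statistics*, 3:637–660.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119:1348–1359.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, 6:68–90.

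Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001.

Kagan, A. and Konikov, M. (2006). The structure of the UMVUEs from categorical data. *Theory of Probability and Its Applications*, 50:466–473.

Kagan, A. M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. arXiv:1302.0924.

Kagan, A. M. and Malinovsky, Y. (2016). On the structure of UMVUEs. *Sankhyā A*, 78:124–132.

Lehmann, E. L. and Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation, Part I. *Sankhyā*, 10:305–340.

Liu, J., Park, C., Richardson, D., and Tchetgen Tchetgen, E. J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105:987–993.

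Park, C., Stensrud, M. J., and Tchetgen Tchetgen, E. J. (2024). Proximal causal inference for conditional separable effects. arXiv:2402.11020.

Piccininni, M. and Stensrud, M. J. (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.

Rakshit, P., Shi, X., and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.

Stensrud, M. J., Robins, J. M., Sarvet, A., Tchetgen Tchetgen, E. J., and Young, J. G. (2023). Conditional separable effects. *Journal of the American Statistical Association*, 118:2671–2683.

Wang, L., Zhou, X.-H., and Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. *Biometrika*, 104:597–612.

Yu, M., Shi, X., and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.
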